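\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\supp}{\mathsf{Supp}}
\newcommand{\post}{\mathsf{Post}}
\newcommand{\suc}{\mathsf{Succ}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\parity}{\mathsf{par}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\FO}{\mathcal{F}_O}

\title{\LARGE \bf Synthesis of Opacity-Enforcing Winning Strategies When the Opponent Shares Her Strategy with the Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite games with perfectly informed players in which player 1 (P1) must achieve a co-safe temporal goal without a passive observer becoming certain that he has done so. Shi, Kulkarni, Rahmani, and Fu solved this problem in turn-based deterministic games, for an opponent (P2) who helps the observer but has agreed on nothing with it. We let P2 give the observer her strategy before the game, so that her moves can carry signals. We extend their characterization to this adversary and to concurrent stochastic games, for sure and almost-sure winning, by a reachability game over sets of beliefs. The problem is 2EXPTIME-complete, and P1 may need doubly exponential memory. Winning with a positive probability of opacity is EXPTIME-complete, while the optimal probability cannot be approximated by any algorithm. If P1's randomized strategy is public too, almost-sure synthesis becomes undecidable, already in turn-based stochastic games, although it is decidable when either strategy alone is known.
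\end{abstract}

\section{Introduction}

A secret is opaque if every behavior that has it looks, from outside, like some behavior that does not~\cite{lin}. Which behaviors can serve as such alibis depends on what the observer knows in advance, and the literature on enforcement divides accordingly (see the overview by Yin~\cite{yin}). Observers who do not know the controller have been studied in games~\cite{maubert,shi}, reactive synthesis~\cite{kupferman}, and Markov decision processes~\cite{udupa}. Observers who know it have been studied in supervisory control~\cite{dubreil,xie} and Markov decision processes~\cite{berard}. Cui \emph{et al.}~\cite{cui} treat an observer who overhears the control decisions. In these models the environment has made no agreement with the observer.

This paper examines what such an agreement does. Suppose that a robot (P1) performs a confidential task next to a compromised agent (P2), who has no channel to the observer during the mission. Shi \emph{et al.}~\cite[Thm.~1]{shi} prove that, in a turn-based deterministic game, P1 can win opaquely if and only if he wins a reachability game augmented with the observer's belief. That belief treats every move of P2 as possible. Accomplices, however, can settle beforehand on a code, such as ``I turn left only if the task is done.'' We call a disclosure of P2's strategy a \emph{pact}. A pact on a single state already defeats the strategy synthesized in the first example of~\cite{shi} (Example~\ref{ex:source}).

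We let the pact cover any given set $C$ of states of a finite concurrent stochastic game. As in~\cite{shi}, both players see the whole history and the goal is an automaton with absorbing accepting states. We prove the following.
\begin{itemize}
\item Opacity-enforcing winning against all pacts is equivalent to winning a reachability game over sets of beliefs (Theorem~\ref{thm:main}). The main theorem of~\cite{shi} is the turn-based deterministic case with $C=\emptyset$.
\item The problem is 2EXPTIME-complete and can require doubly exponential memory (Theorem~\ref{thm:hard}). Hence tracking a single belief cannot solve it.
\item The zero--one law of~\cite[Thm.~2]{shi} fails under pacts. Winning with a positive probability of opacity is EXPTIME-complete (Theorem~\ref{thm:positive}). This covers the concurrent and stochastic games asked about in~\cite{shi}. The optimal probability cannot be approximated, even in turn-based deterministic games (Theorem~\ref{thm:value}).
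\item If P1's strategy is public as well, almost-sure synthesis is decidable without pacts and undecidable with them (Theorems~\ref{thm:public} and~\ref{thm:undec}).
\end{itemize}

The adversary comes from Wittbold and Johnson's nondeducibility on strategies~\cite{wittbold}, where a Trojan horse follows a strategy known to the receiver; see also~\cite{huang}. Cassez \emph{et al.}~\cite{cassez} show that verifying that property is EXPSPACE-complete, and our Lemma~\ref{lem:belief} resembles their normal form for strategies. They ask whether a fixed system has any covert channel. We synthesize a controller that must finish a task and protect one secret while such channels exist. Sets of beliefs occur in~\cite{xie,cui} for partially observing supervisors. Here P1 observes everything, and is uncertain only about the pact. Finally, van der Meyden and Wilke~\cite{wilke} prove that synthesis with known strategies is undecidable under hierarchical information, for general temporal-epistemic specifications. Our undecidability result concerns one fixed requirement, which is decidable once the pact is removed.

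\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

\paragraph*{Notations} We write $\mathcal{D}(Y)$ for the distributions on a finite set $Y$ and $\supp(d)$ for the support of $d$.

\begin{definition}
An \emph{arena} $G=\langle S,A_1,A_2,T,s_0,\mathcal{AP},L\rangle$ has a finite state set $S$, an initial state $s_0$, and a labeling $L:S\to2^{\mathcal{AP}}$. At a state $s$ the players simultaneously choose actions from nonempty subsets $A_i(s)$ of the finite sets $A_i$, and the next state is drawn from $T(s,a_1,a_2)\in\mathcal{D}(S)$. The arena is \emph{turn-based} if at each state at most one player has several actions, and \emph{deterministic} if all supports are singletons.
\end{definition}

P1's goal is given by a complete deterministic finite automaton (DFA) over $2^{\mathcal{AP}}$ with state set $Q$ and absorbing accepting states. We work in the usual product $X=S\times Q$, where the DFA reads the label of each visited state. Put $n=|X|$. Let $x_0$ be the initial state and $F\subseteq X$ the set of states with an accepting component. No transition leaves $F$, and we assume $x_0\notin F$. In all our lower bounds the goal is to visit one state, so the DFA has two states.

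A \emph{transition} is a tuple $(x,a_1,a_2,x')$ of positive probability. A \emph{history} is a finite path of transitions from $x_0$, and a \emph{play} is an infinite one. A history is \emph{completed} if its last state is its only state in $F$. A strategy $\pi_i$ maps each history to a distribution on the available actions of player $i$. A history or play is \emph{consistent} with $\pi_i$ if every action of player $i$ in it lies in the support prescribed by $\pi_i$. A finite-memory strategy updates its memory deterministically on each transition, and its distribution depends only on the memory and the current state.

A strategy $\pi_1$ is \emph{surely winning} if every play consistent with it visits $F$. It is \emph{almost-surely winning} if $F$ is visited with probability one against every $\pi_2$. Unless we say otherwise, \emph{winning} refers to either mode, fixed throughout a statement. The continuation of a winning strategy after a consistent history is again winning, because P2 can produce that history with positive probability and then play as she likes.

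We use the following result~\cite{dealfaro}. In a finite concurrent stochastic reachability game, in either mode, one can compute in polynomial time the set of states from which P1 wins and a memoryless strategy that wins from all of them.

\subsection{Problem formulation}

The observer knows the arena and the goal. It receives a symbol $O(t)$ from a finite set $\Omega$ at each transition $t$, and $O$ extends to histories letter by letter. An \emph{instance} consists of $G$, the DFA, $O$, and a set $C\subseteq X$. Before the game, P2 tells the observer how she will act after every history ending in $C$. P1 knows $C$ but not what she has said.

\begin{definition}[Alibi]
A history \emph{respects} $\pi_2$ if, after each of its proper prefixes $\eta$ that ends in $C$, P2's action lies in $\supp(\pi_2(\eta))$. An \emph{alibi} for a completed history $\rho$ under $\pi_2$ is a history $\rho'$ that respects $\pi_2$, ends outside $F$, and has $O(\rho')=O(\rho)$.
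\end{definition}

Let $\op(\pi_1,\pi_2)$ be the probability that the play has a completed prefix with an alibi under $\pi_2$.

\begin{definition}
\label{def:oe}
A winning strategy $\pi_1$ is \emph{opacity-enforcing} if, for every $\pi_2$, each completed history consistent with $\pi_1$ and $\pi_2$ has an alibi under $\pi_2$. It is \emph{positive} if $\op(\pi_1,\pi_2)>0$ for every $\pi_2$. If P1 has a winning strategy, the \emph{value} of the instance is
\[
\val=\sup_{\pi_1\text{ winning}}\ \inf_{\pi_2}\ \op(\pi_1,\pi_2).
\]
\end{definition}

For $C=\emptyset$ these are the notions of~\cite{shi}, except that we do not require a positive strategy also to reveal the secret with positive probability. For $C=X$ the observer knows all of $\pi_2$. A random seed shared by P2 and the observer amounts to a mixture of pacts, so guarantees against every $\pi_2$ cover it.

\begin{problem}
Given an instance, decide whether P1 has an opacity-enforcing winning strategy and construct one. Failing that, decide whether he has a positive winning strategy, and determine the value.
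\end{problem}

\section{Main Results}

We first characterize the opacity-enforcing winning strategies and prove matching lower bounds. We then study the probability of opacity, and finally let the observer know P1's strategy too.

\subsection{A game over sets of beliefs}

A pact may use unbounded memory and randomization. We show that it suffices to track pacts that, at each step, act according to the current state alone.

A \emph{selector} is a map $f$ with $f(x)\in A_2(x)$ for all $x\in X$. For $b\subseteq X$ and $o\in\Omega$, let $\post(b,f,o)$ be the set of all $y'$ for which some transition $t=(y,a_1,a_2,y')$ satisfies
\[
y\in b,\qquad O(t)=o,\qquad y\in C\Rightarrow a_2=f(y).
\]

\begin{definition}[Belief-set game]
The arena $\calG$ has states $(x,\B)$ with $x\in X$ and $\B\subseteq2^X$, and initial state $(x_0,\{\{x_0\}\})$. Its actions and probabilities are those of $G$. A transition $t=(x,a_1,a_2,x')$ replaces $\B$ by
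\[
\{\post(b,f,O(t))\mid b\in\B,\ f\text{ a selector},\ f(x)=a_2\}.
\]
Its target is
\[
\FO=\{(x,\B)\mid x\in F\text{ and }b\not\subseteq F\text{ for all }b\in\B\}.
\]
\end{definition}

The update is deterministic, so we identify the histories and strategies of $G$ with those of $\calG$. Write $\B(\rho)$ for the family reached after $\rho$. The observer's actual belief $\beta(\rho,\pi_2)$ is the set of last states of the histories that respect $\pi_2$ and have observation $O(\rho)$.

\begin{lemma}
\label{lem:true}
Every $b\in\B(\rho)$ contains the last state of $\rho$.
\end{lemma}
\begin{proof}
This holds initially. If $x\in b$ and $f(x)=a_2$, then $t=(x,a_1,a_2,x')$ itself shows $x'\in\post(b,f,O(t))$.
\end{proof}

\begin{lemma}
\label{lem:belief}
Let $\rho$ be a history.
\begin{itemize}
\item[(a)] If $\rho$ is consistent with $\pi_2$, then $b\subseteq\beta(\rho,\pi_2)$ for some $b\in\B(\rho)$.
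\item[(b)] Every $b\in\B(\rho)$ equals $\beta(\rho,\pi_2)$ for some deterministic $\pi_2$ with which $\rho$ is consistent.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We use induction on the length, the initial case being immediate. Let $\rho t$ be consistent with $\pi_2$, where $t=(x,a_1,a_2,x')$, and let $b\in\B(\rho)$ satisfy $b\subseteq\beta(\rho,\pi_2)$. For each $y\in b$ choose a history $\rho_y$ that ends in $y$, respects $\pi_2$, and has observation $O(\rho)$. By Lemma~\ref{lem:true} we have $x\in b$, and we choose $\rho_x=\rho$. Take a selector with $f(x)=a_2$ and $f(y)\in\supp(\pi_2(\rho_y))$ for all $y\in b$. Then $\post(b,f,O(t))\in\B(\rho t)$. Each state of this set ends a one-step extension of some $\rho_y$ that respects $\pi_2$ and has observation $O(\rho t)$.

(b) Let $f_0,\dots,f_{m-1}$ be selectors that produce $b$ along $\rho$. After any history of length $i<m$ ending in $y$, let $\pi_2$ play $f_i(y)$. The condition $f(x)=a_2$ in the update makes $\rho$ consistent with $\pi_2$. Under $\pi_2$, the belief is updated at step $i$ exactly by $\post(\cdot,f_i,\cdot)$, so the final belief is $b$.
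\end{proof}

\begin{lemma}
\label{lem:target}
A completed history ends in $\FO$ if and only if it has an alibi under every $\pi_2$ with which it is consistent. A play visits $\FO$ if and only if it has a completed prefix that ends in $\FO$.
\end{lemma}
\begin{proof}
An alibi for $\rho$ under $\pi_2$ exists exactly when $\beta(\rho,\pi_2)\not\subseteq F$. The two directions of the first claim therefore follow from the two parts of Lemma~\ref{lem:belief}. For the second, $\FO$ cannot be visited before $F$. If the family at the first visit to $F$ contains some $b\subseteq F$, then $\post(b,f,o)\subseteq F$ for all $f$ and $o$. Every later family then contains a subset of $F$ as well.
\end{proof}

\begin{theorem}
\label{thm:main}
For every instance and either winning mode, a strategy of P1 is opacity-enforcing winning if and only if it is winning in $\calG$ for the objective of reaching $\FO$. Existence is decidable in doubly exponential time, and in exponential time if $C=\emptyset$. When such a strategy exists, one with at most $2^{2^n}$ memory states can be computed within the same time.
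\end{theorem}
\begin{proof}
Let $\pi_1$ be opacity-enforcing winning. By Lemma~\ref{lem:target}, every completed history consistent with it ends in $\FO$. Hence every consistent play that visits $F$ visits $\FO$, and $\pi_1$ wins in $\calG$.

Conversely, let $\pi_1$ win in $\calG$. Then it wins in $G$. Suppose that a completed history consistent with $\pi_1$ and $\pi_2$ has no alibi under $\pi_2$. It has positive probability, and by Lemma~\ref{lem:target} no play extending it visits $\FO$. This is a contradiction in both modes.

The game $\calG$ has at most $n2^{2^n}$ states. Each update is computed by enumerating at most $2^n$ sets and $|A_2|^n$ selectors. A memoryless winning strategy in $\calG$~\cite{dealfaro} is a strategy in $G$ with memory $\B$. If $C=\emptyset$, then $\post$ does not depend on $f$. Every reachable family is then a singleton, so at most $n2^n$ states are reachable.
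\end{proof}

When $C=\emptyset$ and $G$ is turn-based and deterministic, the game on singleton families is the belief-augmented game of~\cite{shi}, with the same target.

\subsection{Lower bounds}

We now show that pacts let an arena simulate alternating automata~\cite{cks}. An \emph{alternating automaton} $\calN$ assigns to each state and letter a positive Boolean formula over its states. Its size includes these formulas, and we represent constants by sink states. A word is accepted if the player who resolves disjunctions can force an accepting state at its end, against the player who resolves conjunctions. Union, intersection, and complement have linear cost.

A \emph{word game} $H$ is a finite graph with an initial and a terminal vertex. Each nonterminal vertex belongs to P1 or P2 and has at least one outgoing edge. The edges leaving a vertex carry distinct letters.

\begin{lemma}
\label{lem:embed}
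From $H$ and $\calN$ one can construct in polynomial time a turn-based deterministic instance with $C=X$ and the following properties. P1 first chooses between a \emph{real} part, which is $H$ with forced moves inserted, and a \emph{decoy} part, from which the goal is unreachable. Completed histories correspond to the paths of $H$ that reach the terminal vertex. Such a history, with label $u$, ends in $\FO$ if and only if $\calN$ accepts $u$. If $\calN$ has no conjunctions, the same holds with $C=\emptyset$.
\end{lemma}
\begin{proof}
Pad the formulas with unary disjunctions so that all leaves have the same depth $h$. Both initial moves are observed as $\bullet$. In the real part, an edge of $H$ is observed as its letter and is followed by $h$ forced moves observed as $\bullet$. From the terminal vertex, a move observed as $\$$ leads to the goal.

The decoy part starts in the initial state of $\calN$. At a state of $\calN$, P1 chooses a letter, which is observed. The players then descend the corresponding formula in $h$ moves observed as $\bullet$, with P1 choosing at disjunctions and P2 at conjunctions. At an accepting state P1 may instead move to a non-goal sink, with observation $\$$.

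Let $\rho$ be completed with label $u$. A history in the real part is determined by its observation. So the alibis for $\rho$ are exactly the plays of the acceptance game on $u$ that are won by P1 and respect $\pi_2$. If $u$ is accepted, we obtain one by playing P1's winning strategy against any actions in the supports of $\pi_2$. If $u$ is rejected, let $\pi_2$ follow $\rho$ in the real part and P2's winning strategy for $u$ in the decoy part. Then $\rho$ has no alibi. Lemma~\ref{lem:target} gives the claim. Without conjunctions, P2 has no choice in the decoy part, so $C$ is irrelevant.
\end{proof}

\begin{theorem}
\label{thm:hard}
In either mode, the existence of an opacity-enforcing winning strategy is 2EXPTIME-complete, and it is EXPTIME-complete for $C=\emptyset$. Moreover, there are solvable instances of size polynomial in $k$ in which every solution needs at least $2^{2^k}$ memory states. All lower bounds hold for turn-based deterministic arenas, and the doubly exponential ones hold with $C=X$.
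\end{theorem}
\begin{proof}
The upper bounds are in Theorem~\ref{thm:main}. For hardness we use the standard scheme in which one player writes a computation and the other reports errors (compare~\cite{gripon}). Alternating exponential and polynomial space equal 2EXPTIME and EXPTIME, respectively~\cite{cks}. So let $M$ be an alternating Turing machine that uses $2^k$ cells on a given input, with $k$ polynomial or logarithmic in the input length. We may assume that existential and universal steps alternate, that each offers two choices, and that every branch reaches a halting configuration, which then repeats. The control state is written into the scanned cell. Each symbol of the next configuration is determined by the choice and by the current symbols at the same and adjacent addresses.

In $H$, P2 writes \emph{blocks}, each made of $k$ address bits and a symbol. After each block P1 either stops, which leads to the terminal vertex, or continues. When he continues after a block with address $1^k$, a choice bit is played, by P1 for existential steps and by P2 for universal ones. A block is \emph{correct} if it has the next address and symbol of the computation determined by these bits.

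We construct $\calN$ so that, if all blocks before the last are correct, it accepts exactly when the last block is incorrect or contains the accepting state. Nondeterministic automata of polynomial size detect the accepting state, a wrong address, and a wrong symbol in the initial configuration. For a wrong symbol in a later configuration, $\calN$ guesses a block of the preceding configuration. It stores that block's symbol, the adjacent symbols, and the choice bit, and checks that the last symbol differs from the one they determine. At the guessed block it also starts $k$ copies by a conjunction. The $i$th copy checks that the guessed block and the last block agree in address bit $i$; it finds the last block by guessing it and verifying that no block follows. If $k$ is logarithmic, $\calN$ stores the whole address instead and needs no conjunction.

Apply Lemma~\ref{lem:embed}. If $M$ accepts, P1 follows an accepting strategy of $M$ and stops at the first incorrect or accepting block. This surely reaches $\FO$. If $M$ rejects, let P2 write correct blocks and follow a rejecting strategy. Then $\FO$ is never reached. Theorem~\ref{thm:main} gives both hardness claims.

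For the memory bound, P2 repeatedly writes a block in $\{0,1\}^k$ followed by \textsf{ask} or \textsf{pass}. After \textsf{ask}, P1 must end the game by saying \textsf{seen} or \textsf{unseen}. After \textsf{pass}, he may end it by saying \textsf{seen}, or return to the initial vertex. The automaton accepts if his statement correctly says whether the last block occurred earlier. The address comparison above and its complement give such an automaton of polynomial size. P1 wins by answering truthfully and stopping at the first repetition.

For $U\subseteq\{0,1\}^k$, let P2 list $U$ without repetition, always passing. A solution must continue throughout, and all these histories end in the same state. Suppose that $U$ and $U'$ lead to the same memory and that $v\in U\setminus U'$. After $v$ and \textsf{ask}, P1 uses the same distribution in both cases, so in one of them he is wrong with positive probability. Hence the $2^{2^k}$ sets lead to distinct memory states.
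\end{proof}

\subsection{The probability of opacity}

Without pacts, the value of a turn-based deterministic game is $0$ or $1$~\cite[Thm.~2]{shi}. With pacts it need not be (Example~\ref{ex:half}), and the following dichotomy takes the place of that law. Let $\mu$ be the least positive transition probability, and put $\kappa=\mu/(|A_1||A_2|)$ and $N=3^n$.

\begin{theorem}
\label{thm:positive}
In every instance in which P1 has a winning strategy, exactly one of the following holds.
\begin{itemize}
\item[(i)] Some winning $\pi_1$ has $\op(\pi_1,\pi_2)\ge\kappa^N$ for all $\pi_2$.
\item[(ii)] Some deterministic $\pi_2$ has $\op(\pi_1,\pi_2)=0$ for all winning $\pi_1$.
\end{itemize}
Deciding which holds, and thus whether a positive winning strategy exists, is EXPTIME-complete.
\end{theorem}
\begin{proof}
The two cases exclude each other. Let $W$ be the set of states from which P1 wins. Call $a_1$ \emph{safe} at $x\in W$ if every transition from $x$ with action $a_1$ ends in $W$. Since continuations of winning strategies are winning, a winning strategy uses only safe actions along consistent histories. In particular, every state of $W$ has a safe action.

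Consider a turn-based game between Coalition and Hider on the $N$ pairs $(r,b)$ with $r\subseteq b\subseteq X$, starting at $(\{x_0\},\{x_0\})$. In each round Coalition chooses a selector $f$, and Hider then chooses $o\in\Omega$. The next pair is $(r',\post(b,f,o))$. Here $r'$ consists of the targets of the transitions $(y,a_1,f(y),y')$ with observation $o$, $y\in r\setminus F$, and $a_1$ safe at $y$. Hider wins on reaching a pair with $r\cap F\neq\emptyset$ and $b\not\subseteq F$. This reachability game is determined and can be solved in exponential time.

Suppose that Hider wins. He can then win within $N$ rounds. Let $\pi_1$ choose uniformly among the safe actions for $N$ steps and then follow a winning strategy. It is winning. Fix $\pi_2$. We play against Hider's strategy while keeping, after $j$ rounds, a history $\rho_y$ ending in $y$ for each $y\in b$, such that:
\begin{itemize}
\item $\rho_y$ respects $\pi_2$ and has the observations chosen by Hider;
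\item if $y\in r$, then $\rho_y$ has probability at least $\kappa^j$ under $(\pi_1,\pi_2)$ and does not visit $F$ before its last state.
\end{itemize}
Let Coalition take for $f(y)$ a most likely action of $\pi_2(\rho_y)$. For each state of $r'$, extend some $\rho_y$ by a transition that witnesses membership in $r'$. This step has probability at least $\kappa$. For the other states of $\post(b,f,o)$, use a transition that witnesses membership in that set. Both properties are preserved. When Hider wins, a state of $r\cap F$ gives a completed history of probability at least $\kappa^N$, and a state of $b\setminus F$ gives an alibi for it. Thus (i) holds.

Suppose that Coalition wins. Its strategy assigns to each $w\in\Omega^*$ a pair $(r_w,b_w)$ and a selector $f_w$. After a history $\rho$ ending in $y$, let $\pi_2$ play $f_{O(\rho)}(y)$. By induction, a history with observation $w$ that respects $\pi_2$ ends in $b_w$. If it is also consistent with $\pi_2$ and a winning $\pi_1$, and does not visit $F$ before its last state, then it ends in $r_w$. If such a history is completed, then $r_w\cap F\ne\emptyset$. As Hider does not win, $b_w\subseteq F$, so there is no alibi. Thus (ii) holds.

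For hardness, take the instances with $C=\emptyset$ from Theorem~\ref{thm:hard}. Case (i) holds if $M$ accepts. If $M$ rejects, P2 can avoid $\FO$. Alibis do not depend on $\pi_2$ when $C=\emptyset$, so this gives case (ii).
\end{proof}

The exact guarantee is out of reach. For a probabilistic finite automaton $\calP$ with rational probabilities, let $\calP(u)$ be the probability of accepting $u$. For each rational $0<\varepsilon<1/2$, no algorithm distinguishes $\sup_u\calP(u)>1-\varepsilon$ from $\sup_u\calP(u)\le\varepsilon$~\cite{madani}. Such automata were used for disclosure in Markov decision processes in~\cite{berard}. Our arena has no chance moves. It replaces them by a jointly controlled lottery~\cite{aumann} between P1 and the pact.

\begin{theorem}
\label{thm:value}
From $\calP$ one can construct a turn-based deterministic instance with $C=X$ whose value, in either mode, is $\sup_u\calP(u)$. Consequently, no algorithm approximates the value within a fixed additive error smaller than $1/2$.
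\end{theorem}
\begin{proof}
Let $D$ be a common denominator of the probabilities of $\calP$. Choose a function $g$ such that, for uniform $j\in\mathbb{Z}_D$, the state $g(q,\sigma,j)$ is distributed as the successor of $q$ on the letter $\sigma$.

P1 first makes a hidden choice between a real and a decoy part. In round $i$ of the decoy part, P1 visibly chooses a letter $\sigma_i$, P2 invisibly chooses $y_i\in\mathbb{Z}_D$, and P1 visibly chooses $v_i\in\mathbb{Z}_D$. A stored state $q$, at first the initial state of $\calP$, becomes $g(q,\sigma_i,y_i+v_i)$. Rounds of the real part look the same, but P2's move is forced and no state is stored. Instead of starting a round, P1 may play a visible move $\$$. In the real part it leads to the goal. In the decoy part it is available only if $q$ is accepting, and it leads to a non-goal sink.

Fix a word $u$. Let P1 enter the real part, spell $u$ with independent uniform $v_i$, and play $\$$. This is surely winning. Given $\pi_2$, choose a deterministic strategy inside its supports; alibis under it are alibis under $\pi_2$. On the decoy history with the same observations, this strategy makes $y_i$ a function of $v_1,\dots,v_{i-1}$. The sums $y_i+v_i$ are therefore independent and uniform. So an alibi exists with probability at least $\calP(u)$.

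Conversely, a winning $\pi_1$ enters the real part. It induces a distribution on the countably many completed histories that does not depend on $\pi_2$. For $y\in\mathbb{Z}_D^\omega$, let $\pi_2^y$ play $y_i$ in round $i$. If the $y_i$ are independent and uniform, a completed history that spells $u$ has an alibi under $\pi_2^y$ with probability exactly $\calP(u)$. The average of $\op(\pi_1,\pi_2^y)$ over $y$ is thus at most $\sup_u\calP(u)$, and so is its infimum.
\end{proof}

\subsection{When P1's strategy is public}

Call a winning strategy $\pi_1$ \emph{publicly opacity-enforcing} if it satisfies Definition~\ref{def:oe} with alibis that are also consistent with $\pi_1$. No surely winning strategy has this property. Indeed, by K\"onig's lemma it has a longest consistent completed history, and a consistent alibi for that history would extend to a longer one. This subsection therefore concerns almost-sure winning, with randomized strategies.

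We first treat $C=\emptyset$, to isolate the effect of pacts. The proof adapts the closure under union that underlies supremal opaque supervisors~\cite{dubreil}.

\begin{theorem}
\label{thm:public}
For $C=\emptyset$, the existence of a publicly opacity-enforcing almost-surely winning strategy is decidable in exponential time.
\end{theorem}
\begin{proof}
A \emph{menu} $m$ for a nonempty set $b\subseteq X\setminus F$ assigns a nonempty set $m(x)\subseteq A_1(x)$ to each $x\in b$. Let $\suc(b,m,o)$ be the set of targets of transitions $(x,a_1,a_2,x')$ with $x\in b$, $a_1\in m(x)$, and observation $o$. We maintain a union-closed family $\calU$, initially that of all nonempty subsets of $X\setminus F$. A menu is \emph{allowed} if, for each $o$, either $\suc(b,m,o)=\emptyset$ or $\suc(b,m,o)\setminus F\in\calU$. The pointwise union of allowed menus for $b$ and $b'$ is allowed for $b\cup b'$. Apply the following rules until nothing changes.

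\emph{Rule 1.} If some members of $\calU$ have no allowed menu, delete them all. The remaining family is union-closed.

\emph{Rule 2.} Otherwise each $b\in\calU$ has a largest allowed menu $m_b$, and $m_b(x)\subseteq m_{b'}(x)$ whenever $x\in b\subseteq b'$. Let $\sigma_b$ be the following strategy, used until $F$ is reached. It stores a set $c$, initially $b$, plays uniformly on $m_c(x)$ at $x$, and replaces $c$ by $\suc(c,m_c,o)\setminus F$ after observation $o$. For $x\in b$, call $(x,b)$ \emph{bad} if P2 can surely avoid $F$ from $x$ against $\sigma_b$. Delete every $b$ that occurs in a bad pair. For $x\in b\subseteq b'$, paths from $x$ consistent with $\sigma_b$ are consistent with $\sigma_{b'}$. So if $(x,b')$ is bad, then so is $(x,b)$, and the family stays union-closed.

There are at most $2^n$ iterations. Each enumerates at most $2^{n|A_1|}$ menus per set and solves a safety game on at most $n2^n$ pairs. We claim that a solution exists exactly when $\{x_0\}$ survives.

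Suppose it survives. Against $\sigma_{\{x_0\}}$, P2 faces a finite Markov decision process in which she cannot surely avoid $F$ from any state. Hence $F$ is reached almost surely. The stored set after observation $w$ consists of the last states of the consistent histories with observation $w$ that end outside $F$. Because the menus are allowed, this set is nonempty after every completed history, which provides the alibi.

Conversely, let $\pi_1$ be a solution. Consider the histories consistent with $\pi_1$ that have observation $w$ and end outside $F$. Let $b_w$ be the set of their last states, and let $m^w(x)$ be the union of the supports of $\pi_1$ at those ending in $x$. Suppose that all nonempty $b_w$ belong to $\calU$. We have $\suc(b_w,m^w,o)\setminus F=b_{wo}$, and by opacity this set is nonempty whenever $\suc(b_w,m^w,o)$ is. So $m^w$ is allowed, and Rule 1 keeps $b_w$.

When Rule 2 applies, $m^w$ is contained in $m_{b_w}$. Take a consistent history with observation $w$ that ends in $x\in b_w$. By induction on $u$, each continuation of it under $\pi_1$ with observation $u$ is consistent with $\sigma_{b_w}$ until $F$ is reached, and the stored set contains $b_{wu}$. The continuation of $\pi_1$ is winning, so $(x,b_w)$ is not bad. Thus no nonempty $b_w$ is ever deleted, and in particular $\{x_0\}$ survives.
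\end{proof}

With a pact, an alibi's availability depends on when it branches off from the true history. We use this to compare unbounded positions.

\begin{theorem}
\label{thm:undec}
The existence of a publicly opacity-enforcing almost-surely winning strategy is undecidable. This holds for turn-based deterministic arenas with $C$ part of the input, and for turn-based stochastic arenas with $C=X$.
\end{theorem}
\begin{proof}
\emph{The source problem.} A two-head automaton has finitely many states, a nonaccepting initial state $q_0$, and a total transition function $\lambda$. On input $c_1c_2\dots$, with an end marker $c_0$ and $p_0=0$, it computes
\[
(d_t,q_t)=\lambda(q_{t-1},c_{p_{t-1}},c_t),\qquad p_t=p_{t-1}+d_t,
\]
where $d_t\in\{0,1\}$. We require $d=1$ on all transitions from $q_0$, so that $1\le p_t\le t$ for $t\ge1$. We let the states record the parity of the trailing head, $\parity(q_t)=p_t\bmod2$.

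It is undecidable whether some input leads to an accepting state (compare~\cite{rosenberg}). Indeed, the automaton can check that its input is a halting computation $\#\gamma_0\#\gamma_1\#\cdots$ of a given Turing machine, with configurations of equal length. The trailing head waits while $\gamma_0$ is read, and the heads then advance together to compare consecutive configurations.

An \emph{instruction} is a tuple $(q,c,c',d,q')$ with $\lambda(q,c,c')=(d,q')$. A sequence $e_1\dots e_t$ of instructions forming a path from $q_0$ determines letters $c_s$, their third components, and positions $p_s$. It is \emph{genuine} if the second component of each $e_s$ is $c_{p_{s-1}}$. The genuine sequences are the runs.

\emph{The arena.} There is a goal sink $\top$ and an exit state $z$. At $z$, P1 either stays or moves to $\top$. All moves from $z$ and $\top$ are observed as $\circ$, a symbol used nowhere else. Apart from these two states and the initial state, a state stores a phase, the parity of the round, the latest instruction if any, and one of the roles
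\[
\mathsf{trunk},\ \ \mathsf{cell}(r,a),\ \ \mathsf{gate}(r),\ \ \mathsf{new}(a),\ \ \mathsf{old}(a),
\]
where $r$ is a parity and $a$ is a letter. A \emph{free} choice is one made by P2 at a state outside $C$. The first move is a free choice between $\mathsf{trunk}$ and $\mathsf{old}(c_0)$. Round $t\ge1$, begun in automaton state $q$, has five phases.
\begin{enumerate}
\item An instruction $e_t=(q,c,c',d,q')$ is chosen freely and observed. In role $\mathsf{old}(a)$ with $a\ne c$, this move leads to $z$.
\item A trunk freely stays or becomes $\mathsf{cell}(t\bmod2,c')$.
\item P2 chooses whether a trunk stays or becomes $\mathsf{gate}(t\bmod2)$. These trunk states form $C$.
\item P1 chooses whether a trunk, cell, or gate stays or exits to $z$. In role $\mathsf{cell}(\parity(q'),a)$, if $q'$ is not accepting, he may also \emph{mark}, changing the role to $\mathsf{new}(a)$.
\item One of the following moves is chosen freely and observed. The move \textsf{next} sends \textsf{old} to $z$, turns $\mathsf{new}(a)$ into $\mathsf{old}(a)$, and preserves the other roles. The test \textsf{fwd} sends \textsf{old} to $\top$, and sends \textsf{new} and $\mathsf{gate}(\parity(q))$ to $z$. The test \textsf{bwd} sends \textsf{new} to $\top$ and \textsf{old} to $z$. A test is unavailable in roles not listed for it.
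\end{enumerate}
A role without a choice in some phase makes a forced move. The first move and all moves of phases 2--4 are observed as $\bullet$. Hence an alibi for a history completed by a test must have the same instructions and must enter $z$ by the same test in the same round. The \emph{position} of a history is the round in which it became a cell or a gate, or $0$ if it started as \textsf{old}.

We show that P1 has a solution if and only if no run reaches an accepting state.

\emph{Suppose that no run accepts.} Let $\pi_1$ choose uniformly at $z$. In phase 4 of round $t$, let it choose uniformly among staying, exiting, and marking, where marking is included only if $e_1\dots e_t$ is genuine and the history is a cell of position $p_t$. Marking is available in that case. A trunk, cell, or gate exits with probability at least $1/3$ per round, and the other roles reach $z$ or $\top$ within two rounds. So $\pi_1$ wins almost surely.

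Let $\rho$ be completed and consistent with $\pi_1$ and $\pi_2$. If its last move is from $z$, staying at $z$ gives an alibi. Otherwise $\rho$ ends with a test in some round $t$. A history with the same instructions that starts as \textsf{old}, or that becomes a cell no later than $\rho$ does, respects $\pi_2$: all its moves from $C$ lie on a common prefix with $\rho$. Also, staying is always consistent with $\pi_1$.

If the test is \textsf{bwd}, then $e_1\dots e_t$ is genuine and $\rho$ has position $p_t\ge p_{t-1}$. Take the history of position $p_{t-1}$ that marks in round $t-1$, or that starts as \textsf{old} if $t=1$. It holds the letter $c_{p_{t-1}}$, so it survives $e_t$, and \textsf{bwd} takes it to $z$. It is an alibi.

If the test is \textsf{fwd}, then $e_1\dots e_{t-1}$ is genuine and $\rho$ has position $i=p_{t-1}$. Since $\rho$ survived $e_t$, the sequence $e_1\dots e_t$ is genuine too. If $p_t=i$, the cell of position $i$ that marks in round $t$ gives an alibi. Suppose $p_t=i+1$. Stay on the trunk through phase 2 of round $i$, and in phase 3 take any action in the support of $\pi_2$; if $i=0$, simply start on the trunk. If this produces a gate, its parity is $\parity(q_{t-1})$, and it waits until round $t$. Otherwise become a cell in round $i+1\le t$ and mark in round $t$. In both cases \textsf{fwd} leads to $z$ and gives an alibi.

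\emph{Suppose that a run $e_1\dots e_m$ ends in an accepting state,} and that $\pi_1$ is a solution. Put $J_0=\{0\}$. For $1\le t\le m$, let $J_t$ be the set of positions of the histories consistent with $\pi_1$ that have instructions $e_1\dots e_t$ and mark in round $t$. All members of $J_t$ have the parity of $p_t$, and $J_m=\emptyset$. We obtain a contradiction by proving inductively that $J_t$ is nonempty with minimum $p_t$.

For $k\ge1$, let $\pi_2^k$ make free choices uniformly and create a gate exactly in round $k$. Any history respecting $\pi_2^k$ that has a position has position at most $k$, and exactly $k$ if it is a gate. Any history that starts as \textsf{old}, or becomes a cell by round $k$, is consistent with $\pi_2^k$.

Assume $\min J_{t-1}=p_{t-1}=i$. A history witnessing $i\in J_{t-1}$ holds the letter $c_i$. So it can be continued through $e_t$ and completed by \textsf{fwd}, with no further choice by P1. The result is consistent with $\pi_1$ and $\pi_2^{i+1}$. Its alibi cannot be a gate, since a gate of position $i+1$ has the wrong parity for \textsf{fwd}. The alibi therefore marks in round $t$, which gives some $j\in J_t$ with $j\le i+1$. As $p_t\in\{i,i+1\}$ and $j\equiv p_t\pmod 2$, we get $j\le p_t$.

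Now take any $j\in J_t$ and complete a witnessing history by \textsf{bwd}. Its alibi under $\pi_2^j$ has role \textsf{old} in round $t$, so its position lies in $J_{t-1}$ and is at most $j$. Hence $j\ge i$, and parity gives $j\ge p_t$. Thus $\min J_t=p_t$.

\emph{The stochastic case.} Replace the free choices by uniform chance moves. The proof used only that these moves are open to all alibis and have positive probability under $\pi_2^k$. Both facts remain true. P2 now has choices only in phase 3, so we may take $C=X$.
\end{proof}

\section{Examples}

\begin{example}
\label{ex:source}
In Example 1 of~\cite{shi}, P1 moves from $0$ to $h_1$, $1$, or $4$. From $h_1$ and from $1$, P2 moves to $2$ or $h_2$. State $4$ leads to $h_2$, and both $2$ and $h_2$ lead to a final state $3$. The observer confuses $1$ with $4$, and also confuses $h_1$, $h_2$, and $2$. The goal is to visit $h_1$ or $h_2$, which moves the DFA from $q_0$ to $q_1$. The strategy found in~\cite{shi} plays $0\,4\,h_2$, with alibi $0\,1\,2$.

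Let the pact cover state $1$ only. After $0\,4\,h_2$, the family $\B$ is
\[
\big\{\{(h_2,q_1)\},\ \{(h_2,q_1),(2,q_0)\}\big\}.
\]
Its first member lies in $F$ and comes from the pact ``at $1$, I move to $h_2$.'' This pact leaves no completed history with an alibi, so case (ii) of Theorem~\ref{thm:positive} holds. The value drops from $1$ to $0$, although P1's strategy never visits the state covered by the pact.
\end{example}

\begin{example}
\label{ex:half}
P1 makes a hidden choice between two states. At the first, he displays a bit and reaches the goal. At the second, P2 displays a bit and the game enters a non-goal sink. The observer sees only the bit. For $C=\emptyset$ both bits have alibis. For $C=X$, P1's bit has an alibi only if P2 might have displayed it. A uniform bit guarantees opacity with probability at least $1/2$. P1 cannot guarantee more, since the pact may name his less likely bit. So the value is $1/2$, while every deterministic winning strategy guarantees only $0$.
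\end{example}

\section{Conclusion and Future Work}

We extended the belief-based characterization of opacity-enforcing winning to opponents who share their strategy with the observer, in concurrent stochastic games with perfectly informed players. The extension costs exactly one more exponential. Positive opacity stays in exponential time, the optimal probability cannot be approximated, and publishing P1's strategy as well makes almost-sure synthesis undecidable. Our proof of the last result needs either chance moves or choices of P2 outside the pact. It does not settle the case of turn-based deterministic arenas with $C=X$. We also leave open the complexity when P2 observes only part of the history.

\begin{thebibliography}{99}

\bibitem{aumann} R.~J. Aumann and M.~Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{berard} B.~B\'erard, S.~Haddad, and E.~Lefaucheux, ``Probabilistic disclosure: Maximisation vs.\ minimisation,'' in \emph{Proc. FSTTCS 2017}, LIPIcs 93, pp. 13:1--13:14.

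\bibitem{cassez} F.~Cassez, R.~van der Meyden, and C.~Zhang, ``The complexity of synchronous notions of information flow security,'' arXiv:1402.0601, 2014.

\bibitem{cks} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer, ``Alternation,'' \emph{J. ACM}, vol.~28, no.~1, 1981.

\bibitem{cui} B.~Cui, Z.~Ma, A.~Giua, and X.~Yin, ``Opacity enforcing supervisory control with a priori unknown supervisors,'' arXiv:2604.04070, 2026.

\bibitem{dealfaro} L.~de Alfaro, T.~A. Henzinger, and O.~Kupferman, ``Concurrent reachability games,'' \emph{Theoret. Comput. Sci.}, vol.~386, no.~3, 2007.

\bibitem{dubreil} J.~Dubreil, P.~Darondeau, and H.~Marchand, ``Supervisory control for opacity,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~5, 2010.

\bibitem{gripon} V.~Gripon and O.~Serre, ``Qualitative concurrent stochastic games with imperfect information,'' arXiv:0902.2108, 2009.

\bibitem{huang} X.~Huang and R.~van der Meyden, ``An epistemic strategy logic,'' arXiv:1409.2193, 2014.

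\bibitem{kupferman} O.~Kupferman, O.~Leshkowitz, and N.~Shamash Halevy, ``Synthesis with privacy against an observer,'' arXiv:2411.08635, 2024.

\bibitem{lin} F.~Lin, ``Opacity of discrete event systems and its applications,'' \emph{Automatica}, vol.~47, no.~3, 2011.

\bibitem{madani} O.~Madani, S.~Hanks, and A.~Condon, ``On the undecidability of probabilistic planning and related stochastic optimization problems,'' \emph{Artificial Intelligence}, vol.~147, 2003.

\bibitem{maubert} B.~Maubert, S.~Pinchinat, and L.~Bozzelli, ``Opacity issues in games with imperfect information,'' in \emph{Proc. GandALF}, 2011, pp. 87--101.

\bibitem{rosenberg} A.~L. Rosenberg, ``On multi-head finite automata,'' \emph{IBM J. Res. Dev.}, vol.~10, no.~5, 1966.

\bibitem{shi} C.~Shi, A.~N. Kulkarni, H.~Rahmani, and J.~Fu, ``Synthesis of opacity-enforcing winning strategies against colluded opponent,'' arXiv:2304.01286, 2023.

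\bibitem{udupa} S.~Udupa and J.~Fu, ``Planning with probabilistic opacity and transparency: A computational model of opaque/transparent observations,'' arXiv:2405.05408, 2024.

\bibitem{wilke} R.~van der Meyden and T.~Wilke, ``Synthesis of distributed systems from knowledge-based specifications,'' in \emph{Proc. CONCUR}, 2005.

\bibitem{wittbold} J.~T. Wittbold and D.~M. Johnson, ``Information flow in nondeterministic systems,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 1990.

\bibitem{xie} Y.~Xie, X.~Yin, and S.~Li, ``Opacity enforcing supervisory control using nondeterministic supervisors,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~12, 2022.

\bibitem{yin} X.~Yin, ``Opacity in discrete event systems: A perspective and overview,'' arXiv:2602.22713, 2026.

\end{thebibliography}

\end{document}
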